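\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Qh}{\hat{Q}}
\newcommand{\snr}{\mathrm{snr}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Order-Optimal Gaussian Joint Source-Channel Coding with Affine
Operations and a Fixed Number of Uniform Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is sent over a Gaussian channel of known signal-to-noise
ratio (SNR) in $n\ge2$ channel uses per symbol. We consider all encoders of
fixed block length that are built from affine operations, a fixed number of
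comparisons, and $m$ uniform scalar quantizations per source symbol. We show
that i)~for fixed $m$ and an unrestricted decoder, the smallest ratio of the
mean-squared error to the Shannon bound is, up to constant factors, an explicit
product of $n-1$ iterated logarithms of the SNR; ii)~a scheme that encodes one
symbol at a time attains this order; and iii)~$(n-1+o(1))\log^*\mathrm{SNR}$
quantizations per symbol are necessary and sufficient for a bounded ratio. The
last statement also holds when the restriction is placed on the decoder instead.
\end{abstract}

\section{Introduction}

This paper concerns the transmission of a memoryless Gaussian source over a
memoryless Gaussian channel with $n\ge2$ channel uses per source symbol, the SNR
being known at both ends. We ask how the attainable mean-squared error depends
on the number of times the encoder may quantize.

Let the source and the noise have unit variance, and let $\snr\ge1$. A code of
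block length $k$ maps $S\in\R^k$ to $f(S)\in\R^N$, where $N=kn$ and
$\E|f(S)|^2\le N\snr$. From $Y=f(S)+Z$ the receiver forms an estimate $g(Y)$,
with distortion $D=\E|S-g(Y)|^2/k$. Minimal delay means $k=1$. Shannon's
converse (see \cite{CT}) gives $D\ge(1+\snr)^{-n}$, and we call
\[
  G=D\,(1+\snr)^n\ge1
\]
the \emph{gap} of the code.

Kleiner and Rimoldi \cite{KR09} quantize the source and its successive
quantization errors, $n-1$ times in all, and send the last error uncoded. They
obtain a gap of order $(\log\snr)^{n-1}$. Their recursion ends when the channel
uses run out. What would further steps buy? And could the same number of
quantizers be put to better use?

We answer both questions for encoders that use affine operations with arbitrary
real coefficients, at most $m$ roundings per source symbol, and at most $b$
comparisons per block. A uniform quantizer or a modulo reduction costs one
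rounding. Products of variables and other nonlinear functions are not allowed.
Define
\[
  \ell_0=\snr,\qquad \ell_{t+1}=\max\{1,\ln \ell_t\},\qquad
  \Gamma_m=\prod_{i=0}^{n-2}\ell_{\lfloor (m+i)/(n-1)\rfloor}.
\]
For fixed $n$, $m$, $k$ and $b$, the infimum of the gap over all such encoders
and all decoders is
\begin{equation}\label{eq:main}
  \Theta(\Gamma_m)
\end{equation}
(Theorems~\ref{thm:ach} and~\ref{thm:enc}). For $n=2$ this is the $m$-fold
logarithm of the SNR. For $n=3$ and $m=0,1,2,3,4$ it is $\ell_0^2$,
$\ell_0\ell_1$, $\ell_1^2$, $\ell_1\ell_2$, $\ell_2^2$. In general, each extra
rounding replaces a largest factor by its logarithm. Thus the scheme of
\cite{KR09} is order-optimal for its number of roundings, and no fixed block
length improves the order.

If the decoder is restricted in this way and the encoder is arbitrary, the lower
bound holds up to a power of $1+\ln\Gamma_m$ (Theorem~\ref{thm:dec}). Let
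$\log^*\snr$ be the least $t$ with $\ell_t=1$. In this model a bounded gap takes
$(n-1+o(1))\log^*\snr$ roundings per symbol at either end
(Theorem~\ref{thm:star}).

The iterated logarithms arise as follows. A quantizer output whose loss is $w$
times as harmful as the final error needs a guard space of order $\sqrt{\ln w}$
between its signal points. The guard costs little if a less significant output,
wider than the guard, is superimposed on the same channel use. That output needs
a guard of its own, but an exponentially smaller one.

Encoders of the kind considered here go back to Shannon's folded line
\cite{Shannon}, which takes one rounding and a few comparisons. The shift map of
Chen and Wornell \cite{CW}, analyzed by Vaishampayan and Costa \cite{VC}, is
another example. Repeated quantization of the error was suggested by Coward
\cite{Coward}.

A lower bound of order $(\log\snr)^{n-1}$ on the gap is known for particular
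structures. Kleiner and Rimoldi \cite{KR10} proved it for their own encoder.
Taherzadeh and Khandani proved it for shift maps, and for hybrid codes whose
digital and analog parts occupy different channel uses and are decoded
separately \cite[Theorems 2 and 7]{TK}.

The closest earlier construction is also due to Taherzadeh and Khandani
\cite[Theorem 8]{TK}, who showed, for a uniform source, that minimal delay is
compatible with a bounded gap. They extract about $\frac n2\log_2\snr$ binary
digits and distribute them cyclically over the channel uses, with guards that
grow with the significance of the digit. Maddah-Ali and Mohajer \cite{MM} use a
mixed-radix expansion with guards when the SNR is unknown.

Our scheme combines the recursion of \cite{KR09} with the guarded interleaving
of \cite{TK}; what is new in it is the choice of resolutions. The lower bounds
use Ziv's two-point argument \cite{Ziv}, a parity argument like the midpoint
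lemma of Lubin, Zadik and Vielma \cite{LZV}, and a variant of Minkowski's
successive minima \cite{Cassels}. To our knowledge the tradeoff
\eqref{eq:main} has not been considered before.

\section{Proposed Communication Scheme}\label{sec:scheme}

In this section $k=1$, and $C$ denotes constants that depend only on $n$. We
describe the scheme for $m\ge n-1$ and treat smaller $m$ in the proof of
Theorem~\ref{thm:ach}.

\subsection{Encoder}

Let $\beta_1,\dots,\beta_{m+1}\ge3$ be odd integers, to be chosen later, and let
$\Int(x)=\lfloor x+1/2\rfloor$. Starting from $E_0=S$, the encoder computes
\[
  Q_i=\Int(\beta_iE_{i-1}),\qquad E_i=\beta_iE_{i-1}-Q_i,\qquad i=1,\dots,m,
\]
and the unrounded value $Q_{m+1}=\beta_{m+1}E_m$.

Define the weights $w_i=\beta_{i+1}\cdots\beta_{m+1}$, with $w_{m+1}=1$. The
guards are $\gamma_i=7\sqrt{\ln w_i}$ for $i\le m$ and $\gamma_{m+1}=1$; they
decrease with $i$. Put $A_i=X_i=0$ for $i>m+1$, and for $i=m+1,\dots,1$ let
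\[
  \Delta_i=A_{i+n}+\gamma_i,\qquad A_i=\beta_i\Delta_i,\qquad
  X_i=\Delta_iQ_i+X_{i+n}.
\]
The channel inputs are $X_1,\dots,X_n$. Channel use $c$ therefore carries all
$Q_i$ with $i\equiv c\pmod n$, each with its own spacing $\Delta_i\ge1$.

\begin{proposition}\label{prop:basic}
The encoder has the following properties.
\begin{enumerate}
\item $w_0S=\sum_{i=1}^{m+1}w_iQ_i$.
\item $|X_i|\le A_i/2$ for $i\ge2$.
\item $\E[X_1^2]\le2A_1^2$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\begin{enumerate}
\item We have $w_{i-1}E_{i-1}=w_iQ_i+w_iE_i$ for $i\le m$, and $w_mE_m=Q_{m+1}$.
\item Since $E_i\in[-1/2,1/2)$ for $i\ge1$, the bound holds for $i=m+1$. For
$2\le i\le m$ we have $|Q_i|\le(\beta_i-1)/2$ because $\beta_i$ is odd. Downward
induction gives $|X_i|\le(A_i-\Delta_i+A_{i+n})/2\le A_i/2$.
\item From $|Q_1|\le\beta_1|S|+1/2$ we get
$|X_1|\le A_1|S|+\Delta_1\le A_1(|S|+1/3)$.
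\end{enumerate}
\end{IEEEproof}

\subsection{Decoder}

The decoder receives $Y_c=X_c+Z_c$ for $c=1,\dots,n$ and removes one layer at a
time:
\[
  \Qh_i=\Int(Y_i/\Delta_i),\qquad Y_{i+n}=Y_i-\Delta_i\Qh_i,\qquad i=1,\dots,m.
\]
It sets $\Qh_{m+1}=Y_{m+1}$ and outputs $w_0^{-1}\sum_iw_i\Qh_i$. Like the
encoder, it uses $m$ roundings and no comparisons.

\subsection{Error Analysis}

\begin{lemma}\label{lem:error}
For every choice of the $\beta_i$ we have $D\le C/w_0^2$.
\end{lemma}

\begin{IEEEproof}
Let $W_c=\sum_{i\equiv c}w_i(\Qh_i-Q_i)$. The estimation error is
$w_0^{-1}\sum_cW_c$, so it suffices to show that $\E[W_c^2]\le C$.

Suppose $W_c\ne0$, and let $i\equiv c$ be the first index with $\Qh_i\ne Q_i$.
Then $Y_i=\Delta_iQ_i+X_{i+n}+Z_c$. If $i=m+1$, then $W_c=Z_c$. Otherwise the
bound $|X_{i+n}|\le(\Delta_i-\gamma_i)/2$ shows that
\[
  |Z_c|\ge\gamma_i/2\qquad\text{and}\qquad|\Qh_i-Q_i|\le1+|Z_c|.
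\]
For each later index $l\equiv c$ we have
$|Y_l|\le\Delta_{l-n}/2=(A_l+\gamma_{l-n})/2\le A_l/2+|Z_c|$, and hence
\[
  |\Qh_l-Q_l|\le\beta_l+|Z_c|+1/2\le\beta_l(1+|Z_c|).
\]
Now $w_l\beta_l=w_{l-1}$, and the weights decrease by a factor of at least $3$
at each step. Therefore $|W_c|\le2w_i(1+|Z_c|)$, which gives
\[
  \E[W_c^2]\le1+4\sum_{i=1}^mw_i^2\,
  \E\bigl[(1+|Z_c|)^2\,\mathbf 1\{|Z_c|\ge\gamma_i/2\}\bigr].
\]
The last expectation is at most
$e^{-\gamma_i^2/16}\,\E[(1+|Z_c|)^2e^{Z_c^2/4}]\le Cw_i^{-3}$, and
$\sum_{i\le m}1/w_i\le1/2$.
\end{IEEEproof}

\subsection{Achieving the Optimal Order of the Gap}

It remains to make $w_0$ large under the power constraint. Let
$t(i)=\lfloor(i-2)/(n-1)\rfloor$, so that $t(i+n)=t(i+1)+1$, and define the
target widths
\[
  a_i=\sqrt{\snr}/5\quad(i\le n),\qquad a_i=\ell_{t(i)}\quad(i>n).
\]
For $i=m+1,\dots,1$, in this order, let $\beta_i$ be the least odd integer
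$\ge3$ with $A_i\ge a_i$. This is well defined because $\Delta_i$ depends only
on $\beta_{i+1},\dots,\beta_{m+1}$. Note that $\Delta_i\le a_i$ implies
$A_i\le3a_i$.

\begin{theorem}\label{thm:ach}
For each $n\ge2$ there is a constant $C_n$ with the following property. For all
$m\ge0$ and $\snr\ge1$, there is a code with $k=1$ and $G\le C_n\Gamma_m$ whose
encoder and decoder each use only affine operations and at most $m$ roundings.
\end{theorem}

\begin{IEEEproof}
Let $\kappa\ge25$ be a large constant depending on $n$. Assume first that
\begin{equation}\label{eq:regime}
  m\ge n-1\qquad\text{and}\qquad\ell_{t(m+1)}\ge\kappa.
\end{equation}
We show by downward induction that $\Delta_i\le a_i$. This is clear for
$i=m+1$. Let $i\le m$. By the induction hypothesis,
$\beta_l\le3a_l\le\ell_{t(l)}^2$ for $i<l\le m+1$. Each value of $t(l)$ occurs
at most $n-1$ times, and $\ell_{t+1}\le\ell_t/2$ whenever $\ell_t\ge2$. Hence
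\[
  \ln w_i\le2\sum_{l=i+1}^{m+1}\ell_{t(l)+1}\le4n\,\ell_{t(i+1)+1}=4n\,a_{i+n},
\]
and so
\begin{equation}\label{eq:guard}
  \gamma_i\le14\sqrt{n\,a_{i+n}}.
\end{equation}
It follows that $\Delta_i\le3a_{i+n}+14\sqrt{n\,a_{i+n}}$. Since
$a_{i+n}\le\ln(25a_i^2)$ and $a_i\ge\sqrt\kappa/5$, this is at most $a_i$ if
$\kappa$ is large enough. The induction is complete. In particular
$A_c\le\frac35\sqrt{\snr}$ for $c\le n$, so the power constraint holds by
Proposition~\ref{prop:basic}.

Multiplying the identities $\beta_i=A_i/\Delta_i$ gives
\[
  \frac1{w_0}=\frac1{A_1\cdots A_n}
  \prod_{i=1}^{m+1-n}\Bigl(1+\frac{\gamma_i}{A_{i+n}}\Bigr)
  \prod_{i=m+2-n}^{m}\gamma_i .
\]
By \eqref{eq:guard}, the first product is at most
$\exp(14\sqrt n\sum_{l=n+1}^{m+1}a_l^{-1/2})$. This is at most $C$, because the
$a_l$ in the sum are at least $1$ and drop by a factor of at least $2$ every
$n-1$ steps. The second product is at most $C\sqrt{\Gamma_m}$, again by
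\eqref{eq:guard}. Lemma~\ref{lem:error} now yields $D\le C\,\Gamma_m/\snr^n$.

Finally we remove assumption \eqref{eq:regime}. If $\snr<\kappa$, the estimate
$0$ has gap at most $(1+\kappa)^n$. If $\snr\ge\kappa$ and $m\ge n-1$ but
\eqref{eq:regime} fails, use the largest $m'<m$ for which it holds. Such an $m'$
exists because $t(n)=0$, and its maximality gives $\Gamma_{m'}\le\kappa^{n-1}$.
If $1\le m<n-1$, use only $m+1$ channel uses. The case already proved gives
$D\le C\ell_1^m/\snr^{m+1}=C\,\Gamma_m/\snr^n$. If $m=0$, send $S$ uncoded.
\end{IEEEproof}

\begin{remark}
For $m=n$ the gap is of order $(\log\snr)^{n-2}\log\log\snr$. This does not
conflict with the bound for hybrid codes in \cite[Theorem 7]{TK}, since the
uncoded part now shares a channel use with $Q_1$.
\end{remark}

\section{Optimality of the Scheme}

From here on $C$ denotes constants that depend only on $n$, $k$ and $b$, and
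never on $m$ or $\snr$. We write $M=km$.

\subsection{Programs and Convex Sets}

A \emph{program} is a finite tree of instructions. Each instruction forms an
affine combination of the inputs and earlier results, applies $\Int$ to an
earlier result, or branches according to whether an earlier result is
nonnegative. It is an \emph{$(m,b)$-program} if every run on a block contains at
most $km$ roundings and at most $b$ comparisons. The program and its real
coefficients may depend on $\snr$ in any way.

\begin{proposition}\label{prop:lift}
Consider an $(m,b)$-program with input in $\R^a$, and let
$\Lambda=\R^a\times\Z^M$. For each of its at most $2^b$ paths there are an
affine map $F$ and a convex set $P\subset\R^{a+M}$, defined by at most $2M+b$
affine inequalities, with the following property. An input $y$ follows the path
if and only if $(y,q)\in P$ for some $q\in\Z^M$. This $q$ is unique, and the
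output is $F(y,q)$.
\end{proposition}

\begin{IEEEproof}
Pad the path to exactly $M$ roundings and call their results $q_1,\dots,q_M$.
Every value computed on the path is affine in $(y,q)$. The $j$th rounding is
described by
\begin{equation}\label{eq:round}
  -1/2\le\alpha_j(y,q_1,\dots,q_{j-1})-q_j<1/2
\end{equation}
with $\alpha_j$ affine. Each comparison adds one inequality, strict or not.
\end{IEEEproof}

We call $(y,q)$ the \emph{lift} of $y$. By \eqref{eq:round}, the part of $P$
over a bounded set of inputs is bounded. We write $d=a+M$, and we let $\mu$ be
the product of Lebesgue measure and counting measure on the group $\Lambda$. A
\emph{body} is a nonempty bounded convex set $K$ with $K=-K$. It need not be
closed or have interior points. The next fact is standard.

\begin{lemma}\label{lem:split}
If $K\subset\R^j$ is a body and $\lambda\ge1$, then $\lambda K$ is covered by at
most $(5\lambda)^j$ translates of $K/2$. Two points in the same translate differ
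by an element of $K$.
\end{lemma}

\begin{IEEEproof}
Take a maximal family of points $x_i\in\lambda K$ such that the sets $x_i+K/4$
are disjoint. Comparing volumes in the span of $K$ shows that there are at most
$(4\lambda+1)^j$ of them. By maximality, the sets $x_i+K/2$ cover $\lambda K$.
\end{IEEEproof}

Both lower bounds rest on the following lemma. In its applications, $Uu$ is a
displacement in the source space and $Lu$ is the corresponding displacement in
the channel space.

\begin{lemma}\label{lem:cover}
Let $a\le N$, let $K\subset\R^d$ be a body, and let $U:\R^d\to\R^k$ and
$L:\R^d\to\R^N$ be linear. Let $\delta>0$ and $T\ge\sqrt{\snr}$. Suppose that
$|Lu|\le T$ for all $u\in K$ and that
\begin{equation}\label{eq:hyp}
  |Uu|\le\delta\exp(|Lu|^2)\qquad\text{for all }u\in\Lambda\cap K.
\end{equation}
Then $U(\Lambda\cap K)$ can be covered by at most
$e^{C(m+1)^2}\,T^N\,\Gamma_m^{-k/2}$ sets of diameter at most $\delta$.
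\end{lemma}

\begin{IEEEproof}
The idea is to follow the span of the points of $\Lambda\cap K$ with
$|Lu|\le r$ as $r$ grows. While the span stays the same, $|Uu|$ grows
essentially at most linearly in $r$. Faster growth needs a new integer
direction, and there are only $M$ of these. The full proof is in
Appendix~\ref{app:cover}.
\end{IEEEproof}

\subsection{Lower Bound for Encoders}

\begin{theorem}\label{thm:enc}
If the encoder is an $(m,b)$-program, then for every decoder and every
$\snr\ge1$,
\[
  G\ge e^{-C(m+1)^2}\,\Gamma_m .
\]
\end{theorem}

\begin{IEEEproof}
Let $c_0$ be the minimum of the source density on $I=[-1,1]^k$, and let
$T^2=N\snr/c_0$. By Markov's inequality, $\{s\in I:|f(s)|>T\}$ has volume at
most $1$, so the rest of $I$ has volume at least $1$. Apply
Proposition~\ref{prop:lift} with $a=k$. For some path, the bounded convex set
\[
  P'=\{(s,q)\in P:\ s\in I,\ |F(s,q)|\le T\}
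\]
satisfies $v:=\mu(\Lambda\cap P')\ge2^{-b}$. Let $U(s,q)=s$, and let $L$ be the
linear part of $F$.

We first find a large symmetric part of $P'$. By the Cauchy--Schwarz inequality,
the pairs of points of $\Lambda\cap P'$ whose integer coordinates agree modulo
$2$ have measure at least $v^2/2^M$. Each such pair is uniquely of the form
$(z+u,z-u)$ with $z,u\in\Lambda$, and $z\in P'$ by convexity. This change of
variables has Jacobian $2^k$. Averaging over $z$, we obtain a point
$z\in\Lambda\cap P'$ for which the body
\[
  K=\{u\in\R^d:\ z+2u\in P',\ z-2u\in P'\}
\]
satisfies $\mu(\Lambda\cap2K)\ge v/2^d$. Cover $2K$ by at most $10^d$ translates
of $K/2$. The points of $\Lambda$ in any one translate are moved into
$\Lambda\cap K$ by subtracting one of them. Hence
\[
  \mu(\Lambda\cap K)\ge\eta:=2^{-b}\,20^{-d}.
\]
For $u\in K$ we also have $|Lu|=|F(z+2u)-F(z-2u)|/4\le T$.

Since lifts are unique, the set $\Sigma=U(z+(\Lambda\cap K))\subset I$ has
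volume at least $\eta$. Fix $u\in\Lambda\cap K$. As $z+K+u\subset P'$, every
$s\in\Sigma$ satisfies
\[
  s+Uu\in I\qquad\text{and}\qquad f(s+Uu)=f(s)+Lu .
\]
Let $\varepsilon(s)=\E[\,|g(Y)-s|^2\mid S=s]$, and let $\phi$ be the density of
$Z$. For $s\in\Sigma$,
\[
  \varepsilon(s)+\varepsilon(s+Uu)\ge\frac{|Uu|^2}2\int\min\{\phi(y),\phi(y-Lu)\}\,dy
  \ge\frac{|Uu|^2}4\,e^{-|Lu|^2/4}.
\]
The second step uses $(\int\sqrt{\phi_1\phi_2})^2\le2\int\min\{\phi_1,\phi_2\}$,
which holds for any two densities. Integrating over $\Sigma$ gives
\[
  2kD\ge\tfrac14\,c_0\,\eta\,|Uu|^2e^{-|Lu|^2/4}.
\]
Thus \eqref{eq:hyp} holds with $\delta^2=8kD/(c_0\eta)$. A subset of $\R^k$ of
diameter $\delta$ has volume at most $\delta^k$, so Lemma~\ref{lem:cover} yields
\[
  \eta\le\delta^k\,e^{C(m+1)^2}\,T^N\,\Gamma_m^{-k/2}.
\]
Substituting the values of $\eta$, $\delta$ and $T$ and raising to the power
$2/k$, we get $\Gamma_m\le e^{C(m+1)^2}D\,\snr^n$.
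\end{IEEEproof}

\begin{remark}
This proof uses only the uniqueness of lifts and the convexity and boundedness
of $P'$. A Voronoi cell of a lattice, with ties broken lexicographically, is
bounded and convex. Theorem~\ref{thm:enc} therefore remains true if the encoder
may also quantize to any $j$-dimensional lattice at the cost of $j$ roundings.
\end{remark}

\subsection{Lower Bound for Decoders}

When only the decoder is restricted, the encoder may steer the lift of $Y$
towards the boundary of $P$. Controlling this costs a power of $1+\ln\Gamma_m$.

\begin{theorem}\label{thm:dec}
If the decoder is an $(m,b)$-program, then for every encoder and every
$\snr\ge1$,
\[
  G\ge e^{-C(m+1)^2}\,\frac{\Gamma_m}{(1+\ln\Gamma_m)^{8km+4b}} .
\]
\end{theorem}

\begin{IEEEproof}
We may assume $G\le\Gamma_m$. Put $T^2=8N\snr$ and $\epsilon=2\sqrt{kD}$. By
Markov's inequality, with probability at least $1/2$ both $|Y|\le T$ and
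$|g(Y)-S|\le\epsilon$. So for some path, the event $\cE$ that both bounds hold
and $Y$ follows this path has probability at least $2^{-b-1}$.

Take $P$ and $F$ from Proposition~\ref{prop:lift} with $a=N$. Write the
inequalities that define $P$ as $\chi_j\ge0$ or $\chi_j>0$, for
$j=1,\dots,h$, where $h\le2M+b$. Let $P'=\{(y,q)\in P:|y|\le T\}$, and on $\cE$
let $\xi$ be the lift of $Y$. The joint density $\psi$ of $(S,Y)$ is at most
$1$, so for measurable $B\subset\Lambda\cap P'$,
\begin{equation}\label{eq:mass}
  \Pr[\cE,\ \xi\in B]\le(2\epsilon)^k\mu(B).
\end{equation}

\emph{Step 1: each $\chi_j(\xi)$ is concentrated on few scales.} The
\emph{scale} of $x\ge0$ is $\lfloor\log_{3/2}x\rfloor$, taken to be $-\infty$
for $x=0$. Let $\zeta=2^{-b-2}/(h+1)$. Fix $j$ and choose $\sigma_j\ge0$ with
\[
  \Pr[\cE,\ \chi_j(\xi)<\sigma_j]\le\zeta\le\Pr[\cE,\ \chi_j(\xi)\le\sigma_j].
\]
By \eqref{eq:mass}, the set $B=\{x\in\Lambda\cap P':\chi_j(x)\le\sigma_j\}$ has
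measure at least $\zeta/(2\epsilon)^k$. Pick $x_0\in B$.

Suppose $x_1,\dots,x_t\in\Lambda\cap P'$ satisfy $\chi_j(x_1)>2\sigma_j$ and
$\chi_j(x_{i+1})\ge2\chi_j(x_i)$. The numbers $\chi_j(x_i)-\chi_j(x_0)$ exceed
$\sigma_j$ and at least double at each step, so their subset sums differ
pairwise by more than $\sigma_j$. The $2^t$ translates of $B$ by subset sums of
the vectors $x_i-x_0$ are therefore disjoint. On all of them $|y|\le(2t+1)T$,
and each middle term in \eqref{eq:round} has absolute value at most $t+1/2$.
This leaves at most $(2t+2)^M$ values of $q$ for each $y$. Comparing measures,
\[
  2^t\le(4t+4)^d\,T^N(2\epsilon)^k/\zeta\le C(m+1)(4t+4)^d\,\Gamma_m^{k/2}.
\]
It follows that $t\le C(m+1)^2(1+\ln\Gamma_m)$.

Taking a point from every third scale occupied by values of $\chi_j$ above
$2\sigma_j$ produces such a sequence. Hence the values $\chi_j(x)\ge\sigma_j$
with $x\in\Lambda\cap P'$ occupy at most
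\[
  J=C(m+1)^2(1+\ln\Gamma_m)
\]
scales.

\emph{Step 2: choice of the body.} With probability at least $2^{-b-2}$, the
event $\cE$ occurs and $\chi_j(\xi)\ge\sigma_j$ for all $j$. By Step~1 there is
a set $R\subset\Lambda\cap P'$, on which each $\chi_j$ has a single scale, with
\[
  \Pr[\cE,\ \xi\in R]\ge\eta:=2^{-b-2}J^{-h}.
\]
Thus $\rho_j\le\chi_j\le3\rho_j/2$ on $R$ for some $\rho_j\ge0$. Define the body
\[
  K=\{u\in P'-P':\ |\chi_j(u)-\chi_j(0)|\le\rho_j/2\text{ for all }j\}.
\]
Then $R-R\subset K$. Also $R+K\subset P$, because adding an element of $K$ keeps
$\chi_j$ positive if $\rho_j>0$ and leaves it unchanged if $\rho_j=0$.

Let $L(y,q)=y$, and let $U$ be the linear part of $F$. Then $|Lu|\le2T$ on $K$,
and
\begin{equation}\label{eq:shift}
  g(y+Lu)=g(y)+Uu\qquad\text{for }(y,q)\in R,\ u\in\Lambda\cap K.
\end{equation}

\emph{Step 3: the two-point bound.} Fix $u\in\Lambda\cap K$, and define $z_0>0$
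by $e^{-z_0^2/2}=\eta/2$. With probability at least $\eta/2$, the event $\cE$
occurs, $\xi\in R$, and $\langle Z,Lu\rangle\le z_0|Lu|$. For the pairs $(s,y)$
in this event,
\[
  \frac{\psi(s,y+Lu)}{\psi(s,y)}\ge e^{-z_0|Lu|-|Lu|^2/2}\ge\frac\eta2\,e^{-|Lu|^2}.
\]
For the same pairs, \eqref{eq:shift} gives
$|g(y)-s|^2+|g(y+Lu)-s|^2\ge|Uu|^2/2$. Integrating the squared error over this
event and over its translate by $Lu$, we obtain
\[
  2kD\ge\tfrac18\,\eta^2\,|Uu|^2e^{-|Lu|^2}.
\]
So \eqref{eq:hyp} holds with $\delta=2\epsilon/\eta$.

The set $F(R)$ lies in a translate of $U(\Lambda\cap K)$, and with probability
at least $\eta$ the source is within distance $\epsilon\le\delta$ of $F(R)$.
The source density is at most $1$, so Lemma~\ref{lem:cover} gives
\[
  \eta\le(3\delta)^k\,e^{C(m+1)^2}(2T)^N\,\Gamma_m^{-k/2}.
\]
Hence $G\ge e^{-C(m+1)^2}\eta^{2+2/k}\,\Gamma_m\ge e^{-C(m+1)^2}\eta^4\,\Gamma_m$.
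Inserting the value of $\eta$ proves the theorem.
\end{IEEEproof}

\subsection{The Cost of a Bounded Gap}

\begin{theorem}\label{thm:star}
Let $\snr>1$. A gap of at most $C_n$ is attained with $k=1$ by an encoder and a
decoder that are $(m,0)$-programs with $m=(n-1)\log^*\snr$. Conversely, if a
code of block length $k$ has gap at most $G_0$, and its encoder or its decoder
is an $(m,b)$-program, then
\[
  m\ge(n-1)\bigl(\log^*\snr-\log^*\log^*\snr\bigr)-C',
\]
where $C'$ depends only on $n$, $k$, $b$ and $G_0$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda=\log^*\snr$. For $m=(n-1)\lambda$ we have $\Gamma_m=1$, so
Theorem~\ref{thm:ach} gives the first claim.

For the converse we may assume $m\le(n-1)\lambda$, and we allow $C'$ to change
from step to step. For $j\ge1$ and $x\ge1$ we have $(1+\ln x)^j\le(2j)^j\sqrt x$.
Theorem~\ref{thm:enc} or Theorem~\ref{thm:dec} therefore gives
$\Gamma_m\le e^{C'(m+1)^2}$. With $t=\lfloor m/(n-1)\rfloor$ we have
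$\ell_t\le\Gamma_m$, and so
\[
  \ell_{t+2}\le C'+2\ln\lambda .
\]
The right side is at most the larger of $\lambda$ and a constant. Consequently
$\lambda\le t+\log^*\lambda+C'$.
\end{IEEEproof}

\section{Conclusions}

For encoders of fixed block length made of affine operations, a fixed number of
comparisons and $m$ roundings per source symbol, the best gap to the Shannon
bound at a known SNR has order $\Gamma_m$ for each fixed $m$. Repeated
quantization of the quantization error attains this order with minimal delay,
provided that the resolutions are chosen as in Section~\ref{sec:scheme} and the
outputs are superimposed.

These results concern orders of growth. The constants have not been optimized,
and we make no claim about gains at moderate SNR. We do not know whether the
logarithmic factor in Theorem~\ref{thm:dec} or the term $\log^*\log^*\snr$ in
Theorem~\ref{thm:star} can be removed.

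\appendices

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

After increasing $T$ by a factor of at most $2$, we may assume that $T\ge2$ is a
power of two. Let $p=N-k$. For a bounded set $B\subset\R^d$, let $\nu(B)$ be the
least number of sets of diameter at most $\delta$ that cover $U(B)$. The
function $\nu$ is monotone, subadditive and translation invariant. Define the
bodies
\[
  K_r=\{u\in K/(M+2):\ |Lu|\le r\}.
\]
They increase with $r$, and $K_{\lambda r}\subset\lambda K_r$ for $\lambda\ge1$.

Let $0<r\le T$. Apply Lemma~\ref{lem:split} once to $K$ and once to the ball of
radius $T$ in $\R^N$. This splits $K$ into at most $(5M+10)^d(10T/r)^N$ parts,
within each of which all differences lie in $K_{r/2}$. Hence
\begin{equation}\label{eq:local}
  \nu(\Lambda\cap K)\le(5M+10)^d\,(10T/r)^N\,\nu(\Lambda\cap K_{r/2}).
\end{equation}

\emph{A chain of subspaces.} Let $V_0=\R^a\times\{0\}$ and $r_0=1$. For $l\ge1$
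proceed as follows. If $\Lambda\cap K_{T/2}\subset V_{l-1}$, put $r_l=T$ and
$v_l=0$. Otherwise let $r_l$ be the least $r\in\{1,2,4,\dots\}$ such that
$\Lambda\cap K_r$ has a point outside $V_{l-1}$, and let $v_l$ be such a point.
In both cases put $V_l=V_{l-1}+\R v_l$.

The $r_l$ are nondecreasing, and $r_l=T$ and $v_l=0$ for $l>M$. Moreover,
\begin{equation}\label{eq:empty}
  \Lambda\cap K_{r_l/2}\subset V_{l-1}\qquad\text{whenever }r_l>1.
\end{equation}
Since $V_0\subset\Lambda$, rounding the coefficients of $v_1,\dots,v_l$ writes
any $x\in V_l$ as
\begin{equation}\label{eq:near}
  x=u+\sum_{j\le l}\theta_jv_j,\qquad u\in\Lambda\cap V_l,\quad|\theta_j|\le1/2 .
\end{equation}
The sum in \eqref{eq:near} belongs to $MK_{r_l}$.

Fix $i\ge0$ with $r_{i+1}>1$, and put $r=r_{i+p}$ and $B=\Lambda\cap K_{r/2}$.
Then $B\subset V_{i+p-1}$ by \eqref{eq:empty}, and $B-B\subset2K_r$. We bound
$\nu(B)$ by splitting $B$ into cosets of $V_i$.

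\emph{The number of cosets.} Let $i<l<i+p$. We claim that the points of $B$ in
any one coset of $V_l$ meet at most
\begin{equation}\label{eq:cosets}
  (10M+20)^d\,r/r_l
\end{equation}
cosets of $V_{l-1}$. This is trivial if $v_l=0$. Otherwise, since $V_{l-1}$ is
spanned by $V_0$ and integer vectors, there is a linear form $\hgt$ on $V_l$
with kernel $V_{l-1}$ and $\hgt(\Lambda\cap V_l)=\Z$.

Let $x\in V_l\cap2K_r$ be the difference of two of the points in question. For
each integer $j$ with $0\le j\le|\hgt(x)|\,r_l/r$, there is a real multiple
$x_j$ of $x$ with $\hgt(x_j)=j$ and $x_j\in2K_{r_l}$. Subtract from $x_j$ any
point of $\Lambda\cap V_l$ of height $j$, and apply \eqref{eq:near} to the
difference, which lies in $V_{l-1}$. This gives a point $u_j\in\Lambda\cap V_l$
of height $j$ with
\[
  u_j\in x_j+MK_{r_l}\subset(M+2)K_{r_l}\subset(2M+4)K_{r_l/2}.
\]
Two distinct $u_j$ have different heights, so by \eqref{eq:empty} their
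difference is not in $K_{r_l/2}$. By Lemma~\ref{lem:split} there are at most
$(10M+20)^d$ of them. Therefore $|\hgt(x)|$ is strictly less than the integer
\eqref{eq:cosets}, which proves the claim.

\emph{A single coset.} Let $x$ be the difference of two points of $B$ in the
same coset of $V_i$. Then $(r_i/r)x\in V_i\cap2K_{r_i}$. Applying
\eqref{eq:near} to this vector gives a point $u\in\Lambda$ with
$u\in(M+2)K_{r_i}\subset K$. Hypothesis \eqref{eq:hyp}, applied to $u$ and to
$v_1,\dots,v_i$, now yields
\[
  |Ux|\le\lambda\delta,\qquad\text{where }\lambda=(M+1)\,r\exp\bigl((M+2)^2r_i^2\bigr).
\]
By Lemma~\ref{lem:split}, each coset of $V_i$ contributes at most $(5\lambda)^k$
to $\nu(B)$.

\emph{Combining the bounds.} Multiply $(5\lambda)^k$ by the $p-1$ factors
\eqref{eq:cosets} and insert the result in \eqref{eq:local}. The total power of
$r=r_{i+p}$ is $-N+k+(p-1)=-1$. Since $r_i\ge1$, all factors that depend only on
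the dimensions can be absorbed in the exponential. We obtain
\begin{equation}\label{eq:rec}
  r_{i+1}^2\cdots r_{i+p}^2\le H\exp(\omega r_i^2),\qquad
  H=\frac{T^{2N}}{\nu(\Lambda\cap K)^2},
\end{equation}
with $\omega=C(m+1)^2\ge1$.

Inequality \eqref{eq:rec} also holds when $r_{i+1}=1$: apply it to the last
index $i'$ with $r_{i'}=1$ and use the monotonicity of the $r_l$.
Lemma~\ref{lem:rec} below, with $x_l=r_l^2$, now gives
$H\ge e^{-C(m+1)^2}\Gamma_m^k$. This is the asserted bound on
$\nu(\Lambda\cap K)$.\hfill\IEEEQED

\section{Solution of the Recursion}

\begin{lemma}\label{lem:rec}
Let $p=k(n-1)$, $M=km$ and $\omega\ge1$. Suppose that $x_0=1$, that $x_l\ge1$
for all $l$, and that $x_l\ge\snr$ for $l>M$. If
\[
  x_{i+1}\cdots x_{i+p}\le He^{\omega x_i}\qquad\text{for }0\le i\le M,
\]
then $H\ge e^{-\omega}(16\omega p^2)^{-p}\,\Gamma_m^k$.
\end{lemma}

\begin{IEEEproof}
For $1\le l\le M+p$ let $y_l=\ell_{\lfloor(M+p-l)/p\rfloor}$. This sequence is
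nondecreasing, and $y_1\cdots y_p=\Gamma_m^k$. We may assume
$H\le\Gamma_m^k$. Put $\theta=1/(16\omega p^2)$. We show by downward induction
that $x_i\ge\theta y_i$ for $1\le i\le M+p$.

The claim is clear if $i>M$, since then $y_i=\snr$, and also if $y_i=1$. In the
remaining case $y_{i+p}=e^{y_i}$. The induction hypothesis and the bound
$H\le y_1\cdots y_p\le y_i\cdots y_{i+p-1}$ give
\[
  e^{\omega x_i}\ge\theta^p\,\frac{y_{i+p}}{y_i}\ge\theta^p\,e^{y_i/2}.
\]
As $x_i\ge1$, it follows that $y_i\le2(\omega+p\ln(1/\theta))\,x_i$. Now
$2\omega\theta\le1/8$ and $2p\,\theta\ln(1/\theta)\le2p\sqrt\theta\le1/2$, so
$\theta y_i\le x_i$.

Finally, the hypothesis for $i=0$ gives
$He^{\omega}\ge x_1\cdots x_p\ge\theta^p\,\Gamma_m^k$.
\end{IEEEproof}

\end{document}
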